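# Loop identities in cyclic Cluster-DAGs: a complete calculus, and why no finite one exists

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cluster-DAG (C-DAG) may contain cycles even though the variables inside its clusters are causally ordered. We ask what this hidden order implies about cluster-level distributions, beyond separation statements. It implies infinitely many equalities, some of them observational. The unconfounded cycle $A\to B\to C\to A$ has no d-separation, yet it forces
$$\sum_{a,b,c}\frac{P(a,b)\,P(b,c)\,P(a,c)}{P(a,b,c)}=1,$$
which true feedback can violate. We collect these equalities in a *loop rule*. For positive discrete models of any C-DAG, with confounding allowed, this rule and two elementary ones entail every identity between cluster-level formulas that holds for all cluster sizes. A finite set of identities does the same if and only if the C-DAG is acyclic. When sizes are known, a polynomial identity of degree $d$ is decided by clusters of size $d+2$, and this bound is optimal. Finally, in the absence of confounding, we characterize the effects that have one identifying formula for all cluster sizes.

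## 1 Introduction

A causal diagram is useful because of the equalities it imposes on observational and interventional distributions (Pearl, 2009). Some of them express a causal effect through observed quantities, and the do-calculus finds such an expression whenever the effect is identifiable (Huang and Valtorta, 2006; Shpitser and Pearl, 2006). Others constrain the data and can refute the diagram (Verma and Pearl, 1990; Evans, 2018). Checking a proposed equality has recently been studied as a problem of its own (Freni et al., 2026).

When only relations between groups of variables are known, the diagram is replaced by a Cluster-DAG. Anand et al. (2023) treated *admissible* partitions, which create no cycle between clusters. Ferreira and Assaad (2025) allowed cycles under an assumption on cluster sizes. Yvernes et al. (2025) handled arbitrary partitions and sizes. They determined exactly which instances of Pearl's three rules hold in every compatible graph, and showed that the answer is unchanged when larger clusters are cut to three variables. They left global completeness open.

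These works ask which known rules survive clustering. We ask whether clustering creates rules of its own. A cycle between clusters is an unusual object: each time influence goes round it, it reaches later variables, so it must eventually stop. No separation criterion records this fact. We show that it leaves a precise trace in cluster-level probabilities.

Our contributions are the following:

1. We introduce the loop rule, which gives testable constraints that can tell a cycle created by clustering from true feedback.
2. We prove that the extended calculus entails every identity that holds for all cluster sizes.
3. We prove that no finite set of identities can replace it once the partition is inadmissible.
4. We show that the cluster size relevant to identities of degree $d$ is exactly $d+2$.
5. For unconfounded C-DAGs, we determine which effects have an identifying formula that does not depend on the sizes.

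Section 2 fixes the setting and Section 3 presents the calculus. Section 4 deals with known sizes and Section 5 with identification. Section 6 discusses scope and related ideas, and Section 7 concludes. The proofs are in the Technical Appendices.

## 2 Preliminaries

**Cluster-DAGs.** A C-DAG $\mathcal G^C$ is a mixed graph on a finite set $\mathcal V$ of clusters. A cluster $V$ consists of $\#V$ micro-variables. An acyclic directed mixed graph on the micro-variables is *compatible* if its edges between distinct clusters project exactly onto those of $\mathcal G^C$. We leave the interior of each cluster unspecified. In the notation of Yvernes et al. (2025), every cluster with several variables thus carries both self-loops.

We write $\mathrm{Pa}(V)$ for the parents of $V$ other than $V$, and $\mathrm{Pa}(S)=\bigcup_{V\in S}\mathrm{Pa}(V)$. A *cycle* is a directed cycle through at least two clusters, and $\mathcal G^C$ is *admissible* if it has none. A nonempty set of clusters is *c-connected* if the bidirected edges between its members connect it.

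**Structural causal models.** Micro-variables take finitely many values, possibly only one. A *model* is an acyclic structural causal model (SCM) with independent exogenous variables, a strictly positive observational distribution $P$, and a diagram contained in a compatible graph. When sizes are free, the last condition only asks that $\mathcal G^C$ allow every edge between clusters. Indeed, constant variables placed first and last in the causal order can carry the missing edges.

Let $\Omega_V$ be the set of values of $V$, let $n_V=|\Omega_V|$, and let $\Omega=\prod_V\Omega_V$. For $S\subseteq\mathcal V$ and $v\in\Omega$, we use the factors of Tian and Pearl (2002):
$$Q_S(v)=P\big(v_S\mid \mathrm{do}(v_{\mathcal V\setminus S})\big).$$
Let $\mathbb 1_V(v,u)$ indicate that all structural equations of the cluster $V$ hold at $v$ when the exogenous variables equal $u$. Acyclic equations have a unique solution, so
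$$Q_S(v)=\mathbb E_u\prod_{V\in S}\mathbb 1_V(v,u).\tag{1}$$
In particular $Q_S\ge Q_{\mathcal V}=P>0$.

**Formulas.** A *symbol* is a letter attached to a cluster $V$ and ranging over $\Omega_V$. An *atom* is an expression $Q_S(\mathbf x)$, where $\mathbf x=(x_V)_{V\in\mathcal V}$ is a tuple of symbols. Different atoms may use different symbols for the same cluster, as in the front-door formula.

**Definition 1 (Formula).** A *formula* is built from atoms and positive constants by addition, multiplication, division and summation over a symbol. Its *depth* is the largest number of nested summations in it. An *identity* is an equation between two formulas.

Every cluster query $P(y\mid\mathrm{do}(x),z)$ is a formula.

**Definition 2 (Validity and entailment).** A *system* consists of finite nonempty sets $\Omega_V$ and positive functions $(Q_S)_{S\subseteq\mathcal V}$ on $\Omega$ with $\sum_{v_S}Q_S(v)=1$. It *satisfies* an identity if the two sides agree for all values of the free symbols.

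- An identity is *valid at given sizes* if every model with these cluster sizes satisfies it. It is *valid* if it is valid at all sizes.
- A set of identities *entails* an identity if every system satisfying the former satisfies the latter.

We write R1–R3 for the instances of Pearl's rules, on unions of clusters, whose separation condition holds in all compatible graphs of all sizes. By Theorems 2–4 of Yvernes et al. (2025), these are the instances that their calculus grants when every cluster has size 3. They form a finite set of valid identities.

## 3 A Complete Calculus for Cluster Identities

We first describe the sums that can be removed from a product of atoms. We then state the calculus and its completeness, and finally show that it cannot be made finite.

### 3.1 Barren sets

In a Bayesian network, a variable without children can be summed out together with its conditional distribution. In a cyclic C-DAG, a whole set of symbols may be removable even though each of them feeds another.

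**Definition 3 (Barren set).** Consider a product $Q_{S_1}(\mathbf x^1)\cdots Q_{S_k}(\mathbf x^k)$. Each pair $(i,V)$ with $V\in S_i$ is a *mechanism* of the cluster $V$. Its *output* is $x^i_V$, and its *inputs* are the symbols $x^i_U$ with $U\in\mathrm{Pa}(V)$. A set $\mathcal B$ of symbols is *barren* if:

- each symbol of $\mathcal B$ is the output of exactly one mechanism, and
- each mechanism with an input in $\mathcal B$ has its output in $\mathcal B$.

For a single cluster, we display only the output and the inputs, as in $Q_Y(y\mid x)$.

**Example 1.** For $X\rightleftarrows Y$, consider $Q_Y(y\mid x)\,Q_X(x'\mid y)\,Q_Y(y'\mid x')\,Q_X(x\mid y')$. This product goes twice round the cycle. Its only nonempty barren set is $\{x,y,x',y'\}$.

### 3.2 Calculus

**Theorem 1 (Calculus).** For every C-DAG, the following rules are valid.

- **R0 (Exclusion).** $Q_S(v)$ depends only on $v_{S\cup\mathrm{Pa}(S)}$.
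- **R4 (Factorization).** $Q_{S\cup T}=Q_SQ_T$ if $S$ and $T$ are disjoint and no bidirected edge joins them.
- **R5 (Loop rule).** If $\mathcal B$ is barren, then
$$\sum_{\mathcal B}\ \prod_{i=1}^kQ_{S_i}(\mathbf x^i)=\prod_{i=1}^kQ_{S_i'}(\mathbf x^i),\qquad S_i'=\{V\in S_i: x^i_V\notin\mathcal B\}.$$

We call $|\mathcal B|$ the *order* of an instance of R5. Rule R0 follows from R3, and R4 is the usual c-component factorization, which survives cycles. Rule R5 holds because copies of the clusters can be wired together in any pattern without creating a cycle among micro-variables.

**Example 2 (An observational constraint).** Consider $A\to B\to C\to A$, without confounding. By R4,
$$P(a,b,c)=Q_A(a\mid c)\,Q_B(b\mid a)\,Q_C(c\mid b).$$
Hence $P(a,b)=Q_B(b\mid a)\sum_{c'}Q_C(c'\mid b)Q_A(a\mid c')$, and similarly for the other two margins. Multiply the three margins and divide by $P(a,b,c)$. Six mechanisms remain, arranged along the loop $a\to b'\to c\to a'\to b\to c'\to a$. By R5,
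$$\sum_{a,b,c}\frac{P(a,b)\,P(b,c)\,P(a,c)}{P(a,b,c)}=1.\tag{2}$$

Now take the feedback equations $A=-C+U_1$, $B=A+U_2$, $C=B+U_3$ modulo 3. Let the noises be independent and equal to $0,1,2$ with probabilities $\frac23,\frac16,\frac16$. The equations have a unique solution under every intervention, and their distribution is positive. The left side of (2) equals $33/32$. This distribution therefore comes from no acyclic model of the same C-DAG, whatever the cluster sizes.

Our main result is that no further rule is missing.

**Theorem 2 (Completeness).** Let $\mathcal G^C$ be any C-DAG, and consider an identity whose sides have depth at most $\ell$. The following properties are equivalent:

1. The identity is valid.
2. It is entailed by R0, R4 and the instances of R5 of order at most $|\mathcal V|^{2^\ell}$.

The proof expands formulas around the uniform distribution. Terms that contain a barren set of summed symbols vanish by R5. For any other term, we cut its loops at suitable places and build an acyclic model that detects it.

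### 3.3 No finite calculus

For a fixed C-DAG, R1–R3 have finitely many instances, whereas R5 has infinitely many. This is unavoidable exactly when the partition is inadmissible.

**Theorem 3 (Finiteness characterizes admissibility).** The following properties are equivalent:

1. $\mathcal G^C$ is admissible.
2. R1–R3 entail every valid identity.
3. Some finite set of valid identities entails every valid identity.
4. Some set of valid identities of bounded depth entails every valid identity.

Moreover, suppose that $\mathcal G^C$ has a cycle. For every $\ell$, some feedback SCM on the clusters, uniquely solvable under every intervention, satisfies all valid identities of depth at most $\ell$ and violates R5.

## 4 Known sizes: reducing clusters to $d+2$ nodes

Small clusters may satisfy additional identities. For Pearl's rules, sizes stop mattering at three. For general polynomial identities, the threshold depends on the degree.

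For a division-free formula, we define the *degree in $V$* recursively. An atom $Q_S$ has degree 1 if $V\in S$. Other atoms and constants have degree 0. Degrees add under multiplication, combine by maximum under addition, and are unchanged by summation. The degree of an identity is the larger degree of its sides.

**Theorem 4 (Infinity is at most $d+2$).** Consider a division-free identity of degree at most $d\ge1$ in the cluster $V$. Fix the sizes of the other clusters arbitrarily, and let $s>d+2$. The following properties are equivalent:

1. The identity is valid when $\#V=s$.
2. The identity is valid when $\#V=d+2$.

The theorem can be applied to each large cluster in turn. The bound is optimal for every $d$.

**Example 3 (Infinity is at least $d+2$).** Take the edges $X\rightleftarrows A$, $Y\rightleftarrows A$ and $A\rightleftarrows B$, with $\#X=\#Y=1$ and $\#B=d$. Let
$$F(x)=\sum Q_A(a_1\mid x,y',b_0)\Big[\prod_{i=1}^{d-1}Q_B(b_i\mid a_i)\,Q_A(a_{i+1}\mid x',y',b_i)\Big]Q_Y(y\mid a_d),$$
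where the sum is over $a_1,\dots,a_d,b_1,\dots,b_{d-1}$. The identity $F(x)=F(x')$ has degree $d$ in $A$. It says that the law of the last term of the Markov chain $a_1,b_1,\dots,a_d,y$ does not depend on $x$.

Suppose $\#A=d+1$, and index $A$ along a topological order of a compatible graph. Then $A_1$ precedes $X$, and $Y$ precedes $A_{d+1}$. Generate the chain from fixed exogenous values, with an independent copy for each step, and change $x$. The first coordinate of $a_1$ is unaffected. If the first $i$ coordinates of $a_i$ are unaffected, so are the coordinates of $b_i$ that precede $A_{i+1}$, and hence the first $i+1$ coordinates of $a_{i+1}$. Since $Y$ reads only the first $d$ coordinates of $a_d$, the identity holds.

If $\#A=d+2$, use the order
$$A_1,\ X,\ A_2,\ B_1,\ A_3,\ \dots,\ B_{d-1},\ A_{d+1},\ Y,\ B_d,\ A_{d+2}.$$
Let each variable from $A_2$ to $Y$ be a noisy binary copy of its predecessor, and let the others be fair bits. Then the identity fails.

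After clearing denominators, Pearl's rules have degree at most 2. Theorem 4 thus gives the bound 4 for them, where the specific argument of Yvernes et al. (2025) gives 3.

When no cluster is small, the calculus of Section 3 is also complete at the known sizes.

**Proposition 1.** Let $d\ge1$ and suppose that every cluster has size at least $d+1$. A division-free identity of degree at most $d$ in every cluster is valid at these sizes if and only if R0, R4 and R5 entail it.

## 5 Identification without knowing the sizes

A *size-free formula* for $P(y\mid\mathrm{do}(x))$ is a formula $F$ whose atoms all use the observational distribution $P$, and such that $P(y\mid\mathrm{do}(x))=F$ is valid.

**Theorem 5 (Size-free identification).** Suppose that no bidirected edge joins distinct clusters. Let $\mathcal X,\mathcal Y\subseteq\mathcal V$ be disjoint, and let $\mathcal D$ be the set of ancestors of $\mathcal Y$ in $\mathcal G^C\setminus\mathcal X$, including $\mathcal Y$. The following properties are equivalent:

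1. $P(y\mid\mathrm{do}(x))$ has a size-free formula.
2. No strongly connected component meets both $\mathcal X$ and $\mathcal D$.
3. R1–R3 reduce $P(y\mid\mathrm{do}(x))$ to a do-free formula.

Without confounding, the three rules are therefore globally complete for size-free identification. The next example shows that formulas depending on the sizes can do more.

**Example 4 (A formula for each size, none for all).** In the triangle of Example 2, Theorem 5 excludes a size-free formula for $P(b\mid\mathrm{do}(a))=Q_B(b\mid a)$. Fix a value $c_*$ and put $g=Q_A(\cdot\mid c_*)$. By R4,
$$M(a,b,c,a'):=\frac{P(a',b,c)\,P(a,b,c_*)}{P(a',b,c_*)}=\frac{g(a)}{g(a')}\,Q_B(b\mid a)\,Q_C(c\mid b)\,Q_A(a'\mid c).$$
Sum $\prod_{i=0}^{s}M(a_i,b_i,c_i,a_{i+1})$ over all its arguments except $a_0,b_0$. The result is $g(a_0)Q_B(b_0\mid a_0)$ times the mean of $1/g(a_{s+1})$ along the Markov chain started at $b_0$.

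As in Example 3, the first $i$ coordinates of $a_{i+1}$ are unaffected by $b_0$. If $\#A\le s$, the mean therefore does not depend on $b_0$. Normalizing over $b_0$ then gives the effect.

## 6 Discussion

**Clustering or feedback.** Constraint (2) can be evaluated without knowing how the clusters split into variables. Its failure refutes every acyclic model of the C-DAG. We do not claim the converse: Theorem 2 describes the identities shared by all models, and models obey further restrictions, such as inequalities.

**Earlier ideas.** The term *barren* comes from Shachter (1986). For two clusters, R4 is the chain rule for causal conditioning in information theory (see Permuter et al., 2009). Ferradini et al. (2025) characterize the Markov factorization of finite feedback models by *average unique solvability*. That condition corresponds to the instance of R5 that sums over one copy of each cluster. Copying and rewiring mechanisms is the principle of the inflation technique (Wolfe et al., 2019), which we apply here to wirings that are cyclic between clusters. The extremal argument in Lemma 4 follows Lovász (1967). The proof of Theorem 5 uses sensitivity to relative errors, studied for causal identification by Schulman and Srivastava (2016).

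**On the meaning of completeness.** Entailment allows any mathematical reasoning from the rules. The negative part of Theorem 3 thus covers every sound notion of derivation, including the rewriting notion of Kivva et al. (2026). Theorem 2, for its part, asserts entailment and does not promise a rewriting sequence. It concerns identities between formulas, and does not decide whether an arbitrary effect is identifiable.

## 7 Conclusion

Cycles created by clustering obey laws that separation criteria do not express. The loop rule, with exclusion and factorization, accounts for all such identities that are independent of cluster sizes, and no finite list does so for an inadmissible partition. For known sizes, identities of degree $d$ are sensitive to exactly $d+2$ variables per cluster.

Two questions remain: extending Theorem 5 to confounded C-DAGs, and extending Theorem 2 to clusters whose interiors are constrained by missing self-loops.

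## A Glossary of Notations

- $\#V$, $\Omega_V$, $n_V$: the size, the set of values and the number of values of the cluster $V$.
- $\mathbb 1_V$: the indicator of the structural equations of $V$.
- $Q_S$: the distribution of $S$ under intervention on all other clusters.
- $q_S$, $h_S$: its rescaled and centred versions (Appendix B.2).
- $Q^t$: the interpolation between the uniform system and $Q$ (Appendix B.2).
- $\mathcal B$: a barren set.

## B Technical Appendices

Throughout, *average* refers to the uniform distribution.

### B.1 Soundness and a basic construction

**Proof of Theorem 1.** The indicator $\mathbb 1_V$ involves only the values of $V$ and $\mathrm{Pa}(V)$, so (1) gives R0. Under the hypothesis of R4, the products of indicators over $S$ and over $T$ involve disjoint sets of exogenous variables. They are thus independent, which gives R4.

For R5, take independent copies $u^1,\dots,u^k$ of the exogenous variables. By (1), the left side is
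$$\mathbb E\sum_{\mathcal B}\prod_{(i,V)}\mathbb 1_V(\mathbf x^i,u^i).$$
A mechanism whose output is outside $\mathcal B$ involves no symbol of $\mathcal B$, so its indicator leaves the sum.

The other mechanisms give exactly one equation for each micro-coordinate of each symbol of $\mathcal B$. The equation for a copy of the micro-variable $V_j$ expresses it through copies of micro-variables that precede $V_j$ in a fixed topological order. These equations have exactly one solution, so the remaining sum is 1. Applying (1) again gives the right side. ∎

**Lemma 1 (Telescoping).** Order all micro-variables, and let $V_1,\dots,V_s$ be those of $V$. Let $K_0=1,K_1,\dots,K_s$ be positive functions such that:

- $K_i$ depends only on $V_i$, on earlier micro-variables of $V$ and $\mathrm{Pa}(V)$, and on exogenous variables;
- the average of $K_i$ over $V_i$ is $K_{i-1}$.

Then $V$ can be given structural equations that respect the order and use only these variables and fresh private noises, such that the expectation of $\mathbb 1_V$ over the fresh noises is $K_s/n_V$.

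*Proof.* Draw $V_i$ with density $K_i/K_{i-1}$ relative to the uniform distribution. The product of these densities is $K_s$. ∎

### B.2 Proofs of Theorem 2 and Proposition 1

#### B.2.1 Expansion around the uniform system

For a system $Q$, put
$$q_S=Q_S\prod_{V\in S}n_V,\qquad h_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}q_R.$$
If $Q$ satisfies R0 and R4, then $h_S$ depends only on $S\cup\mathrm{Pa}(S)$, and it is the product of the $h_T$ over the c-connected components $T$ of $S$.

For $t\in[0,1]$, define $Q^t$ through its rescaled version:
$$q^t_S=\sum_{R\subseteq S}t^{|R|}h_R=\sum_{R\subseteq S}t^{|R|}(1-t)^{|S\setminus R|}q_R.\tag{3}$$
These functions are positive, and $Q^1=Q$. Hence, for any formula $F$ and any values of its free symbols, $F(Q^t)$ is a positive rational function of $t$ with no pole in $[0,1]$.

**Definition 4 (Monomial).** A *block* is an expression $h_S(\mathbf x)$ with $S$ c-connected, in which only the symbols of $S\cup\mathrm{Pa}(S)$ are recorded. A *monomial* is a finite product of blocks, averaged over some of its symbols, which are called *bound*. We identify monomials that differ only in the order of the blocks or the names of the bound symbols.

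Mechanisms and barren sets of a monomial are as in Definition 3. We write $x\to y$ if some mechanism has input $x$ and output $y$. A monomial is *reduced* if no nonempty set of bound symbols is barren.

Let $\mathbb K$ be the ring of real rational functions of $n=(n_V)$ that can be written with a denominator having positive coefficients.

**Lemma 2 (Expansion).** Let $F$ be a formula of depth at most $\ell$. For each $j\ge0$, there is a finite $\mathbb K$-linear combination $F_j$ of monomials with exactly $j$ mechanisms, such that:

(a) for every system satisfying R0 and R4, $\sum_jt^jF_j$ is the Taylor series of $F(Q^t)$ at 0;

(b) in these monomials, every simple directed path of bound symbols has fewer than $2^\ell$ vertices;

(c) if $F$ is division-free of degree $d$ in $V$, these monomials have at most $d$ mechanisms of $V$.

*Proof.* We use induction on $F$. We also show that $F_0$ is a ratio of polynomials with positive coefficients, and hence is invertible in $\mathbb K$.

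Constants are immediate, and atoms are given by (3). For sums and products, add or multiply the series, giving distinct names to the bound symbols of different factors. For division, use
$$\Big(\sum_{j\ge0}t^jF_j\Big)^{-1}=F_0^{-1}\sum_{k\ge0}\Big(-F_0^{-1}\sum_{j\ge1}t^jF_j\Big)^k.$$
These operations create no arc between bound symbols of different factors, so they preserve (b).

Summing over a symbol $x$ of $V$ multiplies each monomial by $n_V$, and binds $x$ if it occurs. A simple path visits $x$ at most once, so a bound of $2^{\ell-1}-1$ vertices becomes $2^\ell-1$. Property (c) follows the recursion that defines the degree. ∎

**Lemma 3 (Vanishing).** Let $m$ be a monomial that satisfies (b) and is not reduced. Then $m=0$ in every system satisfying R0 and the instances of R5 of order at most $|\mathcal V|^{2^\ell}$.

*Proof.* Let $\mathcal B$ be a minimal nonempty barren set of bound symbols. The symbols reachable from any of its members form a barren subset, so $\mathcal B$ is strongly connected. Each member is the output of one mechanism, and therefore has at most $|\mathcal V|-1$ in-neighbours. Counting backwards from one member and using (b), we get
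$$|\mathcal B|\le\sum_{i<2^\ell}(|\mathcal V|-1)^i\le|\mathcal V|^{2^\ell}.$$

Expand each $h_S$ in terms of the $q_R$. This writes the product of blocks as an alternating sum over subsets $I$ of its mechanisms. Let $\mathcal B_I$ be the set of symbols of $\mathcal B$ whose mechanism is in $I$. It is barren in the term indexed by $I$.

By R5, averaging that term over $\mathcal B_I$ deletes the corresponding mechanisms. The result involves no symbol of $\mathcal B$, and depends only on the mechanisms of $I$ with output outside $\mathcal B$. Fix these mechanisms and let $\mathcal B_I$ range over all subsets of $\mathcal B$. The signs sum to zero. ∎

#### B.2.2 Acyclic models detect reduced monomials

**Lemma 4 (Independence).** Let $H$ be a nonzero $\mathbb K$-linear combination of distinct reduced monomials, each with $j$ mechanisms. There is a model $Q$ in which $H\ne0$ for some values of the free symbols, and such that every $Q^t$, $t\in[0,1]$, is a model with the same sizes.

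If each monomial has at most $d\ge1$ mechanisms per cluster, the sizes can be any prescribed integers that are all at least $d+1$.

*Proof.* Let $\Phi$ be the set of free symbols of $H$. Among the monomials with a nonzero coefficient, choose $m$ to minimize the number of blocks plus the number of bound symbols. We build the model from $m$.

**Step 1: the values of the clusters.** Each mechanism of $m$ has an *output slot* located at its output, and an *input slot* located at each of its inputs. Give each $x\in\Phi$ one additional *external slot*. For a symbol $x$ of $m$ or of $\Phi$, let $L_x\neq\emptyset$ be its set of slots, and let
$$\Gamma_x=\Big\{(z_\sigma)_{\sigma\in L_x}\in\{\pm1\}^{L_x}:\ \prod_{\sigma\in L_x}z_\sigma=1\Big\}.$$
Let $\Omega_V$ be the product of the $\Gamma_x$ over the symbols $x$ of $V$, together with a padding set. A nonzero polynomial cannot vanish on a product of infinite sets. We can thus choose the paddings so that the coefficient of $m$ is nonzero at $n$.

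Each slot $\sigma$ at a symbol of $V$ now defines a sign function $z_\sigma$ on $\Omega_V$. These functions have the following property:

$(\ast)$ The product of the signs of a set of slots has average 1 if this set is a union of sets $L_x$, and average 0 otherwise.

**Step 2: the kernels.** For each block $h_S$ of $m$, choose a spanning tree of $S$ made of bidirected edges. Give each edge of each tree its own fair exogenous sign, shared by the two clusters at its ends.

For a mechanism $\mu$ of $V$, let $\chi_\mu$ be the product of:

- the sign of its output slot, evaluated at $v_V$;
- the signs of its input slots, evaluated at the corresponding $v_U$, $U\in\mathrm{Pa}(V)$;
- the exogenous signs of the edges at $V$ in the tree of its block.

For real parameters with $\sum_\mu|\theta_\mu|<1$, put
$$\kappa_V=\frac1{n_V}\Big(1+\sum_{\mu\text{ of }V}\theta_\mu\chi_\mu\Big)>0.$$

**Step 3: an acyclic realization.** Call a symbol *produced* if it has an output slot. A produced symbol is an *anchor* if it lies in $\Phi$ or has at least two output slots. Every produced symbol reaches an anchor. Otherwise the symbols reachable from it would form a barren set of bound symbols, whereas $m$ is reduced.

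In each $L_x$, choose a *pivot* by the first rule that applies:

1. If $x\in\Phi$, take the external slot.
2. If $x$ has at least two output slots, take one of them.
3. If $x$ has exactly one output slot, take the input slot that gives the first arc of a shortest path from $x$ to an anchor.
4. Otherwise, take any slot.

The signs of the non-pivot slots are unconstrained coordinates of $\Gamma_x$, and the sign of the pivot is their product. We group the coordinates of $\Omega_V$ into micro-variables. The variable $V_0$ holds the padding and the signs of all non-pivot input slots. For each produced symbol $x$ of $V$, the variable $V_x$ holds the signs of the non-pivot output slots at $x$. There is at least one such slot.

Place all the variables $V_0$ first. Then place the variables $V_x$ by decreasing distance from $x$ to the anchors, breaking ties arbitrarily.

Let $\mu$ be a mechanism of $V$ with output $y$. The sign of its output slot depends only on $(V_0,V_y)$, and has average zero over $V_y$. Now consider one of its input slots, at a symbol $x$ of $U$. Its sign depends only on $U_0$, unless this slot is a pivot chosen by rule 3. In that case it depends only on $(U_0,U_x)$, and $x$ is farther from the anchors than $y$, so $U_x$ precedes $V_y$.

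Therefore $\chi_\mu$ depends only on $V_y$, on earlier micro-variables and on exogenous signs, and it has average zero over $V_y$. Apply Lemma 1 to the partial sums of $n_V\kappa_V$, adding $\theta_\mu\chi_\mu$ at the variable $V_y$. We obtain an acyclic SCM with
$$Q_S=\mathbb E\prod_{V\in S}\kappa_V,\qquad h_S=\mathbb E\prod_{V\in S}\ \sum_{\mu\text{ of }V}\theta_\mu\chi_\mu.\tag{4}$$
It is positive, and $\mathcal G^C$ allows all its edges. By (3) and (4), $Q^t$ is the same construction with parameters $t\theta$.

A cluster with at most $d$ mechanisms has at most $d+1$ variables. Append constant variables to reach the prescribed sizes, or in any case size at least 2. Each edge $U\to V$ of $\mathcal G^C$ can then be carried by $U_0$ and the last variable of $V$, and bidirected edges can be added freely. The SCM is thus a model.

**Step 4: extracting a coefficient.** Let $m'$ be a monomial of $H$. Multiply it by the sign of the external slot of each $x\in\Phi$, evaluated at $x$, and average over $\Phi$. The result is a polynomial in $\theta$. Let $\Lambda(m')$ be its coefficient of $\prod_\mu\theta_\mu$.

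Substitute (4), using an independent copy of the exogenous signs for each block of $m'$. Both monomials have $j$ mechanisms. Hence $\Lambda(m')$ is a sum over the cluster-preserving bijections $\varphi$ from the mechanisms of $m$ to those of $m'$. In the term of $\varphi$, each slot sign occurs exactly once, and each tree sign occurs in exactly two mechanisms. By $(\ast)$ and the connectedness of the trees, this term is 1 if the following conditions hold, and 0 otherwise:

- all slots in each $L_x$ are evaluated at a single symbol, which is $x$ itself when $x\in\Phi$;
- all mechanisms of each block of $m$ are sent to a single block of $m'$.

Suppose that these conditions hold. Then $\varphi$ induces a surjection from the blocks of $m$ onto those of $m'$. It also induces a map on symbols that fixes $\Phi$. Every bound symbol of $m'$ is an input or an output of some mechanism, so it is the image of a bound symbol of $m$.

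Thus $m'$ has no more blocks and no more bound symbols than $m$. By the choice of $m$, both counts are equal. The maps on blocks and on bound symbols are therefore bijections, and $m'=m$.

It follows that $\Lambda(m')=0$ for $m'\ne m$, while the identity map gives $\Lambda(m)\ge1$. The polynomial obtained from $H$ is therefore nonzero. It is nonzero at some $\theta$ with $\sum_\mu|\theta_\mu|<1$. For this $\theta$, $H$ cannot vanish for all values of $\Phi$. ∎

#### B.2.3 End of the proofs

**Proof of Theorem 2.** The implication $2\Rightarrow1$ follows from Theorem 1.

For $1\Rightarrow2$, let $F=F'$ be valid. Let $H_j$ be the part of $F_j-F'_j$ made of reduced monomials, with equal monomials collected. By Lemmas 2 and 3, $H_j$ is the $j$-th Taylor coefficient of $F(Q^t)-F'(Q^t)$ in every system that satisfies the rules in property 2. This includes all models.

Suppose that some $H_j$ is not formally zero, and take the model given by Lemma 4. Every $Q^t$ is a model, so $F(Q^t)=F'(Q^t)$ on $[0,1]$. All Taylor coefficients then vanish, which contradicts Lemma 4. Hence every $H_j$ is formally zero.

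Now let $Q$ be any system satisfying the rules in property 2. The rational function $F(Q^t)-F'(Q^t)$ has zero Taylor series and no pole in $[0,1]$. It therefore vanishes at $t=1$. ∎

**Proof of Proposition 1.** One direction is Theorem 1. For the other, Lemma 2(c) allows the models of Lemma 4 to have the given sizes. The preceding proof uses validity only in those models. ∎

### B.3 Proof of Theorem 3

The implications $2\Rightarrow3\Rightarrow4$ are immediate.

**$1\Rightarrow2$.** In an admissible C-DAG, Pearl's rules may be applied by d-separation in $\mathcal G^C$ itself (Anand et al., 2023). By Theorem 2, it suffices to derive R0, R4 and R5. Rule R3 gives R0. It also gives
$$\sum_{v_V}Q_S=Q_{S\setminus V}\quad\text{when }V\in S\text{ has no child in }S.\tag{5}$$

For R5, choose a symbol of $\mathcal B$ whose cluster comes last in a topological order. It is the input of no mechanism, so R0 and (5) remove it together with its mechanism. The rest of $\mathcal B$ is barren in the remaining product, and we conclude by induction.

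For R4, let $V$ be the last cluster of $S\cup T$, say $V\in S$, and put $W=\mathcal V\setminus(S\cup T)$. Delete the edges into $W$ and out of $T$, and condition on $W\cup(S\setminus V)$. On an active path from $V$ to its first vertex in $T$, every inner vertex is a collider in $S\setminus V$. The last edge must be directed from $S$ to $T$. Its tail is neither a collider nor $V$, which has no child in $T$. So no such path exists. By R2 and (5),
$$Q_{S\cup T}/Q_{(S\setminus V)\cup T}=Q_S/Q_{S\setminus V}.$$
Induction on $|S\cup T|$ gives R4.

**$4\Rightarrow1$.** It suffices to prove the last assertion of the theorem. Let $V_1\to\dots\to V_r\to V_1$ be a cycle of distinct clusters, and put $N=|\mathcal V|^{2^\ell}$. Choose a prime $p>N+1$ and a generator $\lambda$ of $\mathbb F_p^\times$. Give the clusters outside the cycle a single value, and consider over $\mathbb F_p$ the equations
$$V_1=\lambda V_r+U_1,\qquad V_i=V_{i-1}+U_i\quad(2\le i\le r).$$
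Independently for each $i$, a fair coin decides whether $U_i$ is set to 0 or drawn uniformly. Since $\lambda\ne1$, there is a unique solution under every intervention. Thus (1) holds and defines a system, which satisfies R0 and R4.

As in the proof of Theorem 1, an instance of R5 holds if the equations attached to $\mathcal B$ always have one solution. Each equation expresses a symbol as an affine function of at most one other symbol. The dependency cycles within $\mathcal B$ are therefore disjoint. Such a cycle has length $rw$ with $1\le w\le|\mathcal B|$, and reduces to an equation $x=\lambda^wx+c$. If $|\mathcal B|\le N$, then $\lambda^w\neq1$, so this equation has one solution. The remaining symbols are then determined.

All instances of order at most $N$ thus hold. By Theorem 2, the system satisfies every valid identity of depth at most $\ell$.

Finally, take single-cluster atoms that go $p-1$ times round the cycle and then close up, with fresh free symbols for any other parents. According to R5, their product sums to 1. Here the sum is the expected number of solutions of $x=x+c$, where $c$ is a linear combination of $r(p-1)$ independent noises with nonzero coefficients. If all coins set their noise to 0, then $c=0$. Otherwise $c$ is uniform. The sum is therefore
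$$p\,\Pr(c=0)=1+(p-1)\,2^{-r(p-1)}>1.$$
So R5 fails. ∎

With $p=r=3$, the last computation gives the value $33/32$ of Example 2.

### B.4 Proof of Theorem 4

**$1\Rightarrow2$.** A model with $\#V=d+2$ becomes one with $\#V=s$ by adding constant variables. This does not change its system.

**$2\Rightarrow1$.** Suppose that $F=F'$ fails at some values of the free symbols, in a model with $\#V=s$. Fix these values, and a topological order of a compatible graph containing the diagram. Let $V_1,\dots,V_s$ be the variables of $V$ in this order.

Let $e_i$ be the indicator of the structural equation of $V_i$, multiplied by the number of values of $V_i$. Put $\delta_i=e_1\cdots e_{i-1}(e_i-1)$, and
$$K_i^\theta=1+\sum_{j\le i}\theta_j\delta_j.$$
The function $\delta_i$ involves no micro-variable after $V_i$, and has average zero over $V_i$. At $\theta=(1,\dots,1)$, we have $K^\theta_s/n_V=\mathbb 1_V$.

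Replace $\mathbb 1_V$ by $K_s^\theta/n_V$ in (1). Then $Q_S$ is affine in $\theta$ if $V\in S$, and is unchanged otherwise. So $F-F'$ becomes a polynomial $f(\theta)$ of degree at most $d$, with $f(1,\dots,1)\ne0$.

A nonzero term of $f$ involves at most $d$ coordinates. Hence $f$ remains nonzero when all coordinates outside some set $J$ of $d$ indices are set to zero. Choose $\theta$ supported on $J$ with $f(\theta)\ne0$, small enough that every $K_i^\theta\ge\frac12$. By Lemma 1, the modified factors come from an acyclic SCM. This SCM is positive, since its observational distribution is at least $Q_{\mathcal V\setminus V}/(2n_V)$. The identity fails in it.

For $i\notin J$ we have $K_i^\theta=K_{i-1}^\theta$, so $V_i$ is uniform and depends only on a private noise. Merge all these variables into one, and move it to the start of the order. Add to $V$ a constant variable at the end of the order. The system is unchanged, and now $\#V=d+2$.

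Every edge between clusters is still allowed by $\mathcal G^C$. The first and last variables of $V$ can carry all edges of $\mathcal G^C$ at $V$, and the other edges are carried as before. We have obtained a model with $\#V=d+2$ in which the identity fails. ∎

### B.5 Proof of Theorem 5

**$3\Rightarrow1$.** This holds because R1–R3 are valid.

**$2\Rightarrow3$.** We have $\mathrm{Pa}(\mathcal D)\subseteq\mathcal D\cup\mathcal X$, so R3 gives
$$P(y\mid\mathrm{do}(x))=\sum_{v_{\mathcal D\setminus\mathcal Y}}Q_{\mathcal D}.$$
A strongly connected component that meets $\mathcal D$ avoids $\mathcal X$, and is therefore contained in $\mathcal D$.

Merge each component into one cluster. The resulting C-DAG is admissible and unconfounded, and $\mathcal D$ is a union of its clusters. Pearl's rules then reduce $Q_{\mathcal D}$ to the truncated factorization, which is do-free. Each step holds in all compatible graphs and concerns unions of the original clusters. It is thus an instance of R1–R3.

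**$1\Rightarrow2$.** Let $F$ be a size-free formula. There is an integer $c$, depending only on $F$, such that any positive distributions $P,P'$ on the same $\Omega$ satisfy
$$\tfrac13\le P'/P\le3\quad\Longrightarrow\quad3^{-c}\le F(P')/F(P)\le3^c.\tag{6}$$
Indeed, the exponents add under multiplication and division, while addition and summation preserve the largest one.

Suppose that a component meets both $\mathcal X$ and $\mathcal D$. Follow a directed path inside it from $\mathcal X$ to $\mathcal D$. Let $X$ be its last cluster in $\mathcal X$, and let $A$ be the next one. Then $A\in\mathcal D$, and the edge $X\to A$ lies on a cycle of $r$ distinct clusters.

Choose $s$ with $2^s>3^c$. Place a chain of bits $Z_1\to\dots\to Z_{rs}$ along this cycle, starting in $X$ and visiting each of its clusters $s$ times. Let $Z_1$ be fair, and let each later bit be a noisy copy of its predecessor. We define two models:

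- In the first, each flip has probability $\eta$.
- In the second, a flip from 0 to 1 has probability $2\eta$, and a flip from 1 to 0 has probability $\eta/2$.

In both models, add later variables that copy the $s$ chain bits of $A$ along a directed path to some $Y\in\mathcal Y$ avoiding $\mathcal X$. Each of these copies has flip probability $\eta^{s+1}$. If $A\in\mathcal Y$, take $Y=A$ and use the bits themselves. All other variables are constant.

The factors of the added copies cancel in $P'/P$. The numbers of upward and downward flips along the chain differ by $z_{rs}-z_1$. So $P'/P\to2^{z_{rs}-z_1}\in[\frac12,2]$ as $\eta\to0$, and (6) applies for small $\eta$.

Now intervene on $\mathcal X$, setting all its bits to 0. The $s$ chain bits of $A$ become independent. The event that their copies in $Y$ all equal 1 has probability $\eta^s(1+O(\eta))$ in the first model, and $(2\eta)^s(1+O(\eta))$ in the second. This probability is a sum of values of $F$, so by (6) the ratio is at most $3^c$. But the ratio tends to $2^s>3^c$, a contradiction. ∎
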